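# Near-Linear Graph Isomorphism and Canonical Labeling in the CONGEST Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that decides, in $O(n\log^2 n)$ rounds of the CONGEST model and with high probability, whether two subgraphs of a connected $n$-node network are isomorphic. Both graphs are arbitrary, and no node knows either of them in advance. As usual in this model, local computation is unrestricted.

More generally, within the same time all nodes learn a canonical labeling and the automorphism group of any given subgraph, which may carry $O(\log n)$-bit colors and weights. The algorithm uses $O(\log n)$ random bits in total.

We complement this with lower bounds. Deterministic algorithms need $\Omega(n^2/\log n)$ rounds for isomorphism, for detecting a nontrivial automorphism, and for canonical labeling. Randomized algorithms need $\Omega(n)$ rounds to find an isomorphism even when the diameter is $3$, so our algorithm is optimal up to a factor of $O(\log^2 n)$. Merely deciding isomorphism takes $\Omega(n)$ rounds when the diameter is unrestricted, and $\tilde\Omega(n^{2/3})$ rounds when it is logarithmic.

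## 1 Introduction

In the CONGEST model, the $n$ nodes of a network exchange $O(\log n)$-bit messages over its edges in synchronous rounds. Any graph problem can be solved in $O(n^2)$ rounds by collecting the input at one node. Censor-Hillel, Khoury and Paz [CKP17] showed that several problems allow essentially nothing better.

One of their problems behaves differently from the others. In *Identical Subgraphs Detection*, the nodes are split into two enumerated sets, and must decide whether the enumeration is an isomorphism between the two induced weighted subgraphs. This takes $\Omega(n^2)$ rounds deterministically, but only $O(D)$ rounds with random fingerprints, where $D$ is the diameter.

The enumeration is what makes fingerprints applicable, and we ask what happens when it is taken away. The problem then becomes graph isomorphism, with both graphs spread over the network. Does it become near-quadratically hard for randomized algorithms too, like vertex cover and $3$-colorability?

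We show that it does not: **two distributed graphs can be compared up to isomorphism in a near-linear number of rounds**. In $O(n\log^2 n)$ rounds, the nodes can compute a canonical labeling of any subgraph, together with its automorphism group (Section 3). A canonical labeling is precisely the missing enumeration. The only randomized step is testing strings for equality.

Section 4 shows that randomness is necessary and that the running time is nearly optimal. Deterministic algorithms need $\Omega(n^2/\log n)$ rounds on unweighted networks of diameter $3$. This holds even for canonical labeling, where no comparison of two graphs is requested. Randomized algorithms need $\Omega(n)$ rounds to find an isomorphism at diameter $3$, and to decide isomorphism at linear diameter. Thus, as a function of $n$, isomorphism has randomized complexity $\tilde\Theta(n)$ and deterministic complexity $\tilde\Theta(n^2)$.

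One might still hope that the decision problem takes $O(D)$ rounds, or $\tilde O(D+\sqrt n)$ rounds like many other global problems. Section 5 rules this out with a randomized lower bound of $\Omega(n^{2/3}/\log^{4/3}n)$ for unweighted networks of diameter $O(\log n)$.

### 1.1 The Challenge

The closest earlier result is due to Levi and Medina [LM20]. They decide in $O(n)$ rounds whether the network is isomorphic to a graph that is *given in full to one node*. That node obtains a long fingerprint of the network and compares it with the fingerprints of all $n!$ relabelings of the graph it holds. When both graphs are distributed, no node can compute this list, since the fingerprint of a graph does not determine the fingerprints of its relabelings. For general graphs in this setting, we know of no published bound that improves on collecting the input.

A recursive approach meets two obstacles.

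First, the graph must be split in a way that every isomorphism respects. BFS trees, low-diameter decompositions and expander decompositions all depend on arbitrary choices. We use the maximal $k$-edge-connected subgraphs for $k=1,2,4,\dots$, which are unique. Inside a $k$-edge-connected piece, only $O(kn)$ edges run between different $2k$-edge-connected pieces. The piece also has $\Omega(k)$ edge-disjoint spanning trees, so it can broadcast these edges in $O(n)$ rounds.

Second, a piece cannot report just one canonical labeling to its parent. It must report all its automorphisms, because edges outside the piece may break its symmetries. A general permutation group on $s$ points needs $\Omega(s^2)$ bits, as the subgroups of $\mathbb Z_2^{s/2}$ show. This is as expensive as sending the piece itself, and listing generators is no better, as $s/2$ of them may be needed. However, the automorphism group of a graph is determined by its orbits on *pairs* of nodes, and $O(\log s)$ automorphisms suffice to produce these orbits. So the group can be described with $O(\log s)$ identifiers per node, although the permutations in the description need not generate it.

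### 1.2 Additional Related Work

**Isomorphism and symmetry in networks:** Levi and Medina [LM20] also prove a deterministic $\Omega(n^2/\log n)$ lower bound in their setting. Göös and Suomela [GS16] show that locally checkable proofs for the existence of a nontrivial automorphism need $\Theta(n^2)$ bits. Our deterministic bounds for the two decision problems are direct adaptations of these arguments and of [CKP17]. Symmetry has also been studied with the help of a prover, in interactive proofs [KOS18, NPY20] and in quantum certification [JM26].

**Edge connectivity:** Our pieces are the strong components of Benczúr and Karger [BK96], and Claim 1 is their counting argument. Broadcasting over a tree packing is a known technique; see [CGK14, CCD+24]. We need the pieces exactly, and compute them by a deterministic merging process in the style of Borůvka.

**Permutation groups:** Passing cosets of labelings through a recursion goes back to Babai and Luks [BL83]. Groups determined by their orbits on pairs are the $2$-closed groups of Wielandt [Wie69]. The fact that logarithmically many random elements recover the orbits of a group is familiar from Monte Carlo group algorithms [BCF+95]. Lemma 3 combines the last two ideas.

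**Lower bound tools:** Section 5 uses the parity gadgets of Cai, Fürer and Immerman [CFI92], the moving-cut simulation of [PR00, DHK+12], and the communication bound for matrix singularity of Sun and Wang [SW12].

## 2 Preliminaries

### 2.1 Labelings and Canonical Forms

The network $G$ is a simple connected graph on $n$ nodes. A *word* is a string of $O(\log n)$ bits. Nodes have distinct one-word identifiers, know $n$, and have unlimited local computation. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$.

An *input graph* is a subgraph $H$ of $G$, not necessarily connected, with node colors and edge weights in $\{1,\dots,\mathrm{poly}(n)\}$. Each node knows whether it belongs to $H$, its color, and its incident edges in $H$ with their weights. A graph is *unweighted* if all colors and weights equal $1$. Isomorphisms preserve colors and weights. The automorphism group is denoted $\mathrm{Aut}(H)$, and $H$ is *symmetric* if this group is nontrivial.

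A *labeling* of an $s$-node graph $K$ is a bijection $\lambda:V(K)\to\{1,\dots,s\}$. It defines an $s\times s$ matrix $K^\lambda$. The entry at $(\lambda(u),\lambda(v))$ is the color of $u$ if $u=v$, the weight of $uv$ if this is an edge, and $0$ otherwise. We order matrices first by size, and then lexicographically, row by row.

**Definition 1 (Canonical Labeling).** A *canonical form* assigns to every graph $K$ a matrix $\mathrm{can}(K)$ of the form $K^\lambda$, such that isomorphic graphs get the same matrix. A labeling $\lambda$ with $K^\lambda=\mathrm{can}(K)$ is *canonical*.

**Definition 2 (Isomorphic Subgraphs Detection).** The nodes are partitioned into sets $V_1$ and $V_2$, and each node knows its set. All nodes must output whether $G[V_1]$ and $G[V_2]$ are isomorphic. In the *search version*, if they are, each node also outputs its partner under one common isomorphism.

### 2.2 Communication Complexity

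Randomized lower bounds refer to error probability $1/3$ and allow shared randomness. All our lower bounds are asserted for infinitely many $n$.

We use the standard simulation (see [CKP17, Theorem 1]). If Alice and Bob know the inputs on the two sides of a fixed cut $C$, then they can simulate $T$ rounds with $O(T|C|\log n)$ bits.

We also use three textbook facts [KN97]. Deterministic Equality on a domain of size $N$ needs $\Omega(\log N)$ bits. The deterministic communication complexity of a Boolean matrix is at least the logarithm of its real rank. Randomized Set Disjointness on a universe of size $N$ needs $\Omega(N)$ bits. Finally, we need the following result.

**Fact 1** ([SW12]; see also [SS24, Theorem 1.1]). *If Alice holds $A\in\mathbb F_2^{k\times k}$ and Bob holds $B\in\mathbb F_2^{k\times k}$, then every randomized protocol that decides whether $A+B$ is singular uses $\Omega(k^2)$ bits.*

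## 3 A Near-Linear Algorithm for Canonical Labeling

This section proves our main theorem and its consequence for isomorphism.

**Theorem 1.** *There are a canonical form $\mathrm{can}$ and a randomized CONGEST algorithm with the following guarantee. For every network and input graph $H$, after $O(n\log^2 n)$ rounds, w.h.p. all nodes know $\mathrm{Aut}(H)$ and one common canonical labeling of $H$. The algorithm uses $O(\log n)$ random bits in total, and $\mathrm{can}$ does not depend on them.*

**Theorem 2.** *Given two input graphs, the nodes can w.h.p. decide whether they are isomorphic, and learn an isomorphism if they are, in $O(n\log^2n)$ rounds. In particular, this holds for Isomorphic Subgraphs Detection and its search version.*

The algorithm builds a hierarchy of clusters from the top down, and then labels the clusters from the bottom up. Whenever several nodes make a choice based on information they all share, they use the same fixed rule, and so they agree.

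### 3.1 The Cluster Hierarchy

We regard a single node as $k$-edge-connected for every $k\ge1$. A *$k$-block* of a graph is a maximal set of nodes that induces a $k$-edge-connected subgraph. Weights play no role here.

If two $k$-edge-connected sets intersect, then every cut of their union splits one of them, so the union is $k$-edge-connected. Hence the $k$-blocks partition the nodes.

**Claim 1.** *The subgraph induced by $t\ge2$ of the $k$-blocks of a graph has a cut of fewer than $k$ edges that splits no block. For any $t\geq 1$ of the $k$-blocks, at most $(k-1)(t-1)$ edges run between them.*

*Proof.* By maximality, the union of $t\ge 2$ blocks is not $k$-edge-connected, so it has a cut of at most $k-1$ edges. Splitting a block would cut at least $k$ edges. The second statement follows by induction on $t$, applied to the two sides of this cut. ∎

**The clusters:** The only cluster of level $0$ is $V(H)$. The *children* of a level-$i$ cluster $X$ are the $2^i$-blocks of $H[X]$, and they are the clusters of level $i+1$. Since $H$ is simple, all clusters of level $L=\lceil\log_2 n\rceil+1$ are single nodes, and we stop there. Let $F(X)$ be the set of edges of $H[X]$ that join different children of $X$, together with their weights.

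A *backbone* of a cluster $X$ of level $i\ge1$ is a collection of $\lceil 2^i/4\rceil$ edge-disjoint spanning trees of $H[X]$. At level $0$, the backbone is a BFS tree of $G$. To *publish* a word in $X$ is to deliver it to all nodes of the backbone.

**Claim 2.** *Given their backbones, all clusters of level $i$ can simultaneously publish $M$ words each in $O(n+M/2^i)$ rounds.*

*Proof.* Each node tags its words with its identifier and a serial number, and divides them evenly among the trees. Each tree receives at most $4M/2^i+n$ words. A pipelined convergecast and broadcast delivers them in $O(n+M/2^i)$ rounds. All trees used at one level are edge-disjoint, so they work in parallel. ∎

**Lemma 1.** *There is a deterministic $O(n\log^2n)$-round algorithm after which, for every cluster $X$ of level less than $L$, a backbone of $X$ is available and all its nodes know the children of $X$ and the set $F(X)$.*

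*Proof.* First build a BFS tree of $G$ and publish $V(H)$. We then process the levels in increasing order. Consider a level-$i$ cluster $X$ that has a backbone, and let $k=2^i$.

We maintain a set $S$ of published edges of $H[X]$, which is initially empty. In this proof, a *block* is a $k$-block of the graph $(X,S)$. An edge of $H[X]$ is *open* if it is not in $S$ and its endpoints lie in different blocks. A block is *active* if it touches an open edge. All nodes know the blocks, so each node knows which of its edges are open.

In one iteration, every node publishes its number of open edges. Then each block that touches $d$ open edges publishes $\min\{d,4k\}$ of them, with their weights, and these edges join $S$. The published counts let the nodes of a block divide this quota in order of their identifiers. An iteration publishes $O(kn)$ words, so it takes $O(n)$ rounds by Claim 2.

**Complexity.** As $S$ grows, blocks only merge, so an edge that is not open never becomes open. Suppose that $a\geq 1$ blocks are active before an iteration, and call these blocks *old*. Let $\mathcal B$ be the set of blocks after the iteration that contain an old block. Then $|\mathcal B|\le a$, and every block that is still active belongs to $\mathcal B$.

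Let $u$ be the number of still active blocks that contain exactly one old block. Such an old block still touches an open edge, so it published $4k$ edges. Each of these leads to another old block, and therefore to another member of $\mathcal B$. Thus at least $4ku/2$ edges of $S$ run between members of $\mathcal B$. By Claim 1, $2ku\le ka$, so $u\le a/2$.

Every other active block contains at least two old blocks. The number of active blocks is therefore at most
$$u+\frac{a-u}{2}\le\frac{3a}{4}.$$
After $O(\log n)$ iterations no edge is open. Over all levels, this takes $O(n\log^2n)$ rounds.

**Correctness.** Suppose that no edge is open. Each block is $k$-edge-connected in $H$, so it lies inside a child of $X$. If a child $Y$ consisted of several blocks, Claim 1 would give a cut of $Y$ that splits no block and contains fewer than $k$ edges of $S$. Every edge of $H$ across this cut is in $S$, since none is open. This contradicts the $k$-edge-connectivity of $H[Y]$.

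Hence the blocks are exactly the children, and $F(X)\subseteq S$. Moreover, the published edges inside each child form a $k$-edge-connected graph. By the theorem of Nash-Williams and Tutte [NW61, Tut61], every $2j$-edge-connected graph has $j$ edge-disjoint spanning trees. Since $k$ is $1$ or even, the published edges inside each child contain $\lceil k/2\rceil=\lceil 2^{i+1}/4\rceil$ such trees. The nodes select them locally, which gives the backbones of the next level. ∎

### 3.2 The Canonical Form

For every graph $K$ and every $i\ge0$, we define a matrix $\mathrm{can}_i(K)$. We write
$$\Lambda_i(K)=\{\lambda : K^\lambda=\mathrm{can}_i(K)\}.$$

If $K$ has one node, then $\mathrm{can}_i(K)$ is the $1\times1$ matrix holding its color, and we call its only labeling *$i$-admissible*. Otherwise, a labeling is *$i$-admissible* if it can be obtained as follows.

1. List the $2^i$-blocks of $K$ as $Y_1,\dots,Y_t$ so that $\mathrm{can}_{i+1}(K[Y_1])\le\dots\le\mathrm{can}_{i+1}(K[Y_t])$, breaking ties in any way.
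2. Choose any $\lambda_j\in\Lambda_{i+1}(K[Y_j])$ for each $j$.
3. Give each $v\in Y_j$ the label $|Y_1|+\dots+|Y_{j-1}|+\lambda_j(v)$.

Let $\mathrm{can}_i(K)$ be the least matrix $K^\lambda$ over all $i$-admissible $\lambda$. The recursion ends, because all $2^i$-blocks are single nodes once $2^i\ge|V(K)|$. Finally, set $\mathrm{can}=\mathrm{can}_0$.

**Lemma 2.** *For every $i$, the following hold.*

*(a) The map $\mathrm{can}_i$ is a canonical form.*

*(b) All labelings in $\Lambda_i(K)$ are $i$-admissible, and $\Lambda_i(K)=\lambda\circ\mathrm{Aut}(K)$ for each $\lambda\in\Lambda_i(K)$.*

*(c) The set $\Lambda_i(K)$ is determined by the $2^i$-blocks $Y$ of $K$, the weighted edges between them, the sets $\Lambda_{i+1}(K[Y])$, and the order, including ties, of the matrices $\mathrm{can}_{i+1}(K[Y])$.*

*Proof.* (a) We use induction along the recursion, the case of one node being immediate. Let $\varphi:K\to K'$ be an isomorphism. It maps $2^i$-blocks to $2^i$-blocks, and by induction corresponding blocks have the same matrix $\mathrm{can}_{i+1}$. Composition with $\varphi$ therefore matches their sets $\Lambda_{i+1}$. It follows that
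$$\lambda' \text{ is $i$-admissible for } K' \iff \lambda'\circ\varphi \text{ is $i$-admissible for } K. \tag{1}$$
These two labelings give the same matrix, so the two minima are equal.

(b) Two labelings $\lambda,\mu$ give the same matrix exactly when $\lambda^{-1}\circ\mu$ is an automorphism. This proves the formula. Some member of $\Lambda_i(K)$ is admissible by definition, and (1) with $K'=K$ shows that all are.

(c) The listed data determine the set of admissible labelings. All admissible labelings give the same diagonal blocks in the same positions, namely the sorted matrices $\mathrm{can}_{i+1}(K[Y])$. So the comparison of two admissible labelings depends only on the entries outside the diagonal blocks. These are determined by the labelings and the edges between the blocks. We can thus find all admissible labelings that attain the minimum, and by (b) they form $\Lambda_i(K)$. ∎

### 3.3 Short Descriptions of Automorphism Groups

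By Lemma 2(c), a cluster does not need the edges inside its children. It does need their sets of canonical labelings, and the next lemma compresses these. Permutations act on ordered pairs by $g(u,v)=(g(u),g(v))$, including the pairs with $u=v$.

**Lemma 3.** *Every $s$-node graph $K$ has automorphisms $g_1,\dots,g_r$, with $r\le 1+2\log_{4/3}s$, such that $\mathrm{Aut}(K)$ is exactly the set of permutations of $V(K)$ that preserve every orbit of $\langle g_1,\dots,g_r\rangle$ on ordered pairs.*

*Proof.* Let $\Gamma=\mathrm{Aut}(K)$, and let $\Delta$ be a subgroup. Call an orbit of $\Delta$ on pairs *incomplete* if it is not an orbit of $\Gamma$. Suppose that there are $a>0$ incomplete orbits.

The setwise stabilizer in $\Gamma$ of an incomplete orbit $O$ is a proper subgroup. Hence a uniformly random $g\in\Gamma$ satisfies $g(O)=O$ with probability at most $1/2$. Choose $g$ that preserves at most $a/2$ incomplete orbits.

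Every incomplete orbit of $\langle\Delta,g\rangle$ is a union of incomplete orbits of $\Delta$. Let $u$ be the number of these unions that consist of a single orbit of $\Delta$. Such an orbit is preserved by $g$, so $u\le a/2$. Thus $\langle\Delta,g\rangle$ has at most $u+(a-u)/2\le3a/4$ incomplete orbits.

The trivial group has $s^2$ orbits. Starting from it, after at most $1+2\log_{4/3}s$ steps we reach a subgroup with the same orbits on pairs as $\Gamma$. Every automorphism preserves these orbits. Conversely, colors, adjacency and weights are constant on each orbit, so a permutation that preserves all orbits is an automorphism. ∎

A *summary* of a level-$i$ cluster $Y$ consists of one labeling $\lambda_Y\in\Lambda_i(H[Y])$ and automorphisms $g_1,\dots,g_r$ of $H[Y]$ as in Lemma 3. By Lemmas 2(b) and 3, a summary determines $\Lambda_i(H[Y])$.

Conversely, a node that knows $\Lambda_i(H[Y])$ can choose a summary without knowing $H[Y]$. Indeed, this set determines the automorphism group, and the condition in Lemma 3 refers only to the group.

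### 3.4 Computing the Labeling

It remains to sort the children of a cluster by their canonical matrices, which are too large to publish. Once the nodes of a child $Y$ know $\lambda_Y$, each $v\in Y$ can compute row $\lambda_Y(v)$ of the matrix of $Y$ from its own input. We compare these rows by fingerprints.

Fix a sufficiently large prime $P=\mathrm{poly}(n)$ that exceeds all colors and weights. One node draws a uniform $\xi\in\{0,\dots,2^{\lfloor\log_2P\rfloor}-1\}$ and sends it to all nodes. This is the only random choice in the algorithm. The *fingerprint* of a row $(\rho_1,\dots,\rho_s)$ is $\sum_j\rho_j\xi^j \bmod P$.

Two different rows of the same length have equal fingerprints for at most $n$ values of $\xi$. The canonical matrices of all clusters have $O(n\log n)$ rows in total, and they do not depend on $\xi$. So, with probability $1-O(n^3\log^2n/P)$, no two different rows of equal length among them have the same fingerprint. In this case we call $\xi$ *good*.

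**Lemma 4.** *Let $X$ be a level-$i$ cluster, and suppose that $\xi$ is good and that $\lambda_Y$ has been published in $X$ for each child $Y$. By publishing $O(|X|)$ more words, in two steps, the nodes learn the order of the matrices $\mathrm{can}_{i+1}(H[Y])$, including ties.*

*Proof.* First, every node publishes the fingerprint of its row. Children of different sizes are ordered by size, so consider the $t_s$ children of some size $s$. Each is now represented by a sequence of $s$ fingerprints. Arrange these sequences in a prefix tree. It has at most $t_s$ leaves, so fewer than $2t_s$ of its edges descend from branching vertices.

For each such edge, choose one child whose sequence uses it. If the edge represents the $j$th fingerprint, then the node with label $j$ in that child publishes its entire row. Over all sizes, this takes at most $\sum_s 2t_s s=2|X|$ words.

Since $\xi$ is good, two children with the same sequence have the same matrix. Two children with different sequences separate at a branching vertex, which corresponds to the first row in which their matrices differ. Copies of both of these rows have been published, so the two matrices can be compared. ∎

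**Proof of Theorem 1:** Run the algorithm of Lemma 1 and distribute $\xi$. Assume that $\xi$ is good, which holds w.h.p. We process the levels $i=L,L-1,\dots,0$, and maintain that all nodes of each level-$i$ cluster $X$ know $\Lambda_i(H[X])$. This is trivial at level $L$.

At level $i<L$, the nodes of each child $Y$ of $X$ agree locally on a summary. Each $v\in Y$ publishes $\lambda_Y(v),g_1(v),\dots,g_r(v)$ in $X$. Now all nodes of $X$ know $\Lambda_{i+1}(H[Y])$ for every child $Y$. They order the children by Lemma 4, and they know $F(X)$ by Lemma 1. By Lemma 2(c), they can compute $\Lambda_i(H[X])$.

Each cluster publishes $O(n\log n)$ words, so each level takes $O(n\log n)$ rounds by Claim 2. All steps follow a schedule that depends only on $n$, and the total is $O(n\log^2n)$ rounds.

The backbone of level $0$ spans $G$. Hence all nodes of the network learn $\Lambda_0(H)$, which gives both a common canonical labeling and $\mathrm{Aut}(H)$. ∎

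**Proof of Theorem 2:** Compute canonical labelings $\lambda_1,\lambda_2$ of the two graphs. The graphs are isomorphic exactly when their canonical matrices are equal. To test this, compare the sizes, draw a fresh $\xi$, and broadcast the at most $2n$ row fingerprints in $O(n)$ rounds. If the matrices are equal, then $\lambda_2^{-1}\circ\lambda_1$ is an isomorphism, and all nodes know it. ∎

## 4 Near-Quadratic and Linear Lower Bounds

### 4.1 Deterministic Algorithms

The random bits in Theorem 1 save a nearly linear factor.

**Theorem 3.** *On unweighted networks of diameter $3$, every deterministic CONGEST algorithm needs $\Omega(n^2/\log n)$ rounds for each of the following problems:*

*(a) Isomorphic Subgraphs Detection;*

*(b) deciding whether the network is symmetric;*

*(c) computing a canonical labeling of the network, for any canonical form, even if each node outputs only its own label.*

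This is tight for unweighted graphs, whose adjacency matrix can be broadcast in $O(n^2/\log n)$ rounds.

**The graph construction:** Let $\mathcal F_k$ contain one graph from each isomorphism class of connected $k$-node graphs that are not symmetric and have no node adjacent to all the others. Almost all graphs are not symmetric [ER63], and almost all have the other two properties. Hence
$$|\mathcal F_k|\ge(1-o(1))\,2^{\binom k2}/k!=2^{\Omega(k^2)}.$$

For $x,y\in\mathcal F_k$, let $V_1$ consist of a copy of $x$ and a node $a$ adjacent to all of it. Let $V_2$ consist of a copy of $y$ and a node $b$ adjacent to all of it. Adding the edge $ab$ gives the network $G_{x,y}$, which has $n=2k+2$ nodes and diameter $3$. Alice simulates $V_1$ and Bob simulates $V_2$, so $T$ rounds cost $O(T\log n)$ bits.

**Proof of Theorem 3:** The nodes $a$ and $b$ are the only nodes of maximum degree, both in the network and within their own sides. So the sides are isomorphic exactly when $x=y$.

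An automorphism of $G_{x,y}$ that fixes $a$ and $b$ is trivial, and one that exchanges them exists exactly when $x=y$. Thus (a) and (b) follow from the lower bound for Equality on $\mathcal F_k$.

For (c), let $M(x,y)=1$ if the algorithm gives $a$ a smaller label than $b$ in $G_{x,y}$, and let $M(x,y)=0$ otherwise. The players can compute $M$ with $O((T+1)\log n)$ bits.

Let $x\ne y$, and let $\lambda,\lambda'$ be the outputs on $G_{x,y}$ and $G_{y,x}$. These networks are isomorphic, so $(\lambda')^{-1}\circ\lambda$ is an isomorphism between them. It must exchange $a$ and $b$, as $x$ and $y$ are not isomorphic. Therefore $M(x,y)+M(y,x)=1$.

Let $J$ be the all-ones matrix. Then $M+M^{\mathsf T}-J$ is diagonal, with diagonal entries $\pm1$. Hence $2\,\mathrm{rank}(M)+1\ge|\mathcal F_k|$, and computing $M$ needs $\Omega(k^2)$ bits. ∎

### 4.2 Randomized Algorithms

Variants of the same construction show that Theorems 1 and 2 are nearly optimal.

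**Theorem 4.** *On unweighted graphs, every randomized CONGEST algorithm needs:*

*(a) $\Omega(n)$ rounds for the search version of Isomorphic Subgraphs Detection, on networks of diameter $3$;*

*(b) $\Omega(n/\log^{3/2}n)$ rounds to decide whether a possibly disconnected input graph is symmetric, on networks of diameter $3$;*

*(c) $\Omega(n)$ rounds for Isomorphic Subgraphs Detection, on networks of diameter $\Theta(n)$.*

*Proof.* (a) Fix $x\in\mathcal F_k$. Alice receives a uniformly random permutation $\pi$ of $k$ elements. The players build $G_{x,x}$, except that Alice permutes her copy of $x$ by $\pi$. The isomorphism between the sides is unique, so the outputs of Bob's nodes reveal $\pi$. By Fano's inequality, this needs $\Omega(\log k!)=\Omega(n\log n)$ bits.

(b) Choose $N$ graphs from $\mathcal F_k$, where $k=\Theta(\sqrt{\log N})$. Each player builds disjoint copies of all $N$ graphs. Alice joins all her nodes to $a$, Bob joins all his nodes to $b$, and $ab$ is an edge. Thus $n=\Theta(N\sqrt{\log N})$.

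Given an instance of Set Disjointness, each player places in $H$ the copies indexed by his or her set. The components of $H$ are not symmetric, so $H$ is symmetric exactly when two components are isomorphic. This happens exactly when the sets intersect. The resulting bound is $\Omega(N/\log n)$.

(c) Take a path $v_1,\dots,v_n$, split in the middle into $V_1$ and $V_2$. Adding the edge $v_{n-2}v_n$ changes the answer. In fewer than $n-3$ rounds, it does not change the output distribution of $v_1$. ∎

## 5 A Lower Bound for Logarithmic Diameter

Theorem 4(c) relies on long distances alone. We now show that deciding isomorphism is also hard when all distances are short.

**Theorem 5.** *On unweighted networks of diameter $O(\log n)$, every randomized CONGEST algorithm for Isomorphic Subgraphs Detection needs $\Omega(n^{2/3}/\log^{4/3}n)$ rounds, even if both subgraphs are connected. The same bound holds for deciding whether the network is symmetric.*

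The reduction is from Fact 1. Alice and Bob sit at the two ends of $O(k)$ long paths. The ways of permuting these paths encode a problem of communication complexity $\Omega(k^2)$, which is what takes the bound above $\sqrt n$.

**The linear system:** Let $\ell\geq 4$ be a power of $2$, let $A,B\in\mathbb F_2^{k\times k}$, and let $w\in\mathbb F_2^k$. We define a system $\Sigma_w$ over $\mathbb F_2$ in which every variable and every equation has a *position* in $\{0,\dots,\ell\}$.

Position $r$ has variables $z^r_j$ and $u^r_j$ for $1\le j\le k$. In addition, position $0$ has variables $p_{i,j}$ and position $\ell$ has variables $q_{i,j}$, for $1\le i\le k$ and $0\le j\le k$. The equations, for $1\le i,j\le k$, are:

- at position $0$: $\;p_{i,0}=0$, $\;p_{i,j}=p_{i,j-1}+A_{ij}z^0_j$, and $u^0_i=p_{i,k}$;
- at each position $r\ge1$: $\;z^r_j=z^{r-1}_j$ and $u^r_j=u^{r-1}_j$;
- also at position $\ell$: $\;q_{i,0}=u^\ell_i$, $\;q_{i,j}=q_{i,j-1}+B_{ij}z^\ell_j$, and $q_{i,k}=w_i$.

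The vector $z=z^0$ determines all other variables, and forces $q_{i,k}=((A+B)z)_i$. So the solutions of $\Sigma_w$ correspond bijectively to those of $(A+B)z=w$.

We say that an equation *lists* each variable written in it, even if its coefficient is zero. Each equation has one, two or four satisfying assignments to its listed variables, and this number does not depend on $A$, $B$ or $w$.

**The graph construction:** We first build a colored graph $Q_w$.

1. Each variable $x$ gets two nodes, $(x,0)$ and $(x,1)$.
2. Each equation $e$ gets a node $(e,\alpha)$ for each satisfying assignment $\alpha$. This node is adjacent to $(x,\alpha(x))$ for every variable $x$ that $e$ lists.
3. Each position $r$ gets a *hub* $h_r$, adjacent to the nodes of all variables and equations at position $r$.
4. For every $j\ge0$, the hubs $h_r$ and $h_{r+2^j}$ are adjacent whenever $2^j$ divides $r$ and $r+2^j\le\ell$.

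Every variable, every equation and every hub has its own color. Each hub reaches $h_0$ by clearing the bits of its index from the lowest up, so the diameter is $O(\log\ell)$.

Numbering the nodes of each equation gives a node set that does not depend on the inputs. Only edges within position $0$ depend on $A$, and only edges within position $\ell$ depend on $B$ or $w$.

**Lemma 5.** *The isomorphisms from $Q_0$ to $Q_w$ correspond bijectively to the solutions of $(A+B)z=w$.*

*Proof.* An isomorphism preserves colors. It therefore fixes the hubs, and maps each $(x,\beta)$ to $(x,\beta+\sigma(x))$ for some assignment $\sigma$ to all variables. To preserve adjacency, it must map $(e,\alpha)$ to $(e,\alpha+\sigma)$, where $\sigma$ is restricted to the variables that $e$ lists.

Since $\alpha$ satisfies the homogeneous version of $e$, this node exists in $Q_w$ exactly when $\sigma$ satisfies $e$ in $\Sigma_w$. Conversely, for every solution $\sigma$ of $\Sigma_w$, these formulas define an isomorphism. ∎

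**Removing the colors:** Write each color with $d=\Theta(\log(k\ell))$ bits. To every node $v$ attach a new path $v,v_1,\dots,v_{d+2}$. For $1\le j\le d$, attach a leaf to $v_j$ if bit $j$ of the color of $v$ is $1$. The new nodes have the position of $v$.

In the tree rooted at $v$, the node $v_{d+2}$ is the unique deepest node. So this rooted tree determines the color and has no nontrivial automorphism. All nodes of the colored graph have degree at least $2$, so they are exactly the nodes that survive repeated deletion of leaves. Hence Lemma 5 also holds for the resulting unweighted graphs, which we again denote by $Q_w$. They have $\Theta((k^2+k\ell)d)$ nodes and diameter $O(d)$.

For symmetry, the network is $Q_0$. For isomorphism, it consists of $Q_0$ on $V_1$ and $Q_w$ on $V_2$, with one edge between the two copies of $h_0$.

**Lemma 6.** *Suppose that Alice knows $A$, Bob knows $B$, and both know $w$. On either network, Alice can learn the output at $h_0$ of an algorithm with $T\le\ell/2$ rounds, using $O(T\log^2n)$ bits of communication.*

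*Proof.* The players take the random bits of the nodes from their shared randomness. We maintain that, after $t$ rounds, Alice knows the states of all nodes at positions at most $\ell-1-t$, and Bob knows those at positions at least $1+t$. This holds for $t=0$.

Consider round $t+1\le T$. Alice needs the messages sent to positions at most $\ell-2-t$. She can compute all of them except those sent from positions at least $\ell-t$. Such messages travel along hub edges that pass over position $\ell-1-t$. Each copy of the graph has at most one such edge of each length $2^j$, so there are $O(\log\ell)$ of these messages. Bob knows the states of their senders, as $\ell-t\ge1+t$, and he sends the messages to Alice.

Bob's update is symmetric. A round thus costs $O(\log^2 n)$ bits, and after $T$ rounds Alice still knows the states at position $0$. ∎

**Proof of Theorem 5:** By Lemma 5, $Q_0$ is symmetric exactly when $A+B$ is singular.

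For isomorphism, let $w$ be a shared uniformly random vector. If $A+B$ is nonsingular, then $Q_0$ and $Q_w$ are always isomorphic. If it is singular, they are isomorphic with probability at most $1/2$. The players reduce the error of the algorithm to $1/100$ by a constant number of repetitions, and apply it to three independent choices of $w$. They declare singularity if some answer is negative, and err with probability at most $1/8+3/100<1/3$.

In both cases, Lemma 6 and Fact 1 show that $T>\ell/2$ or $T=\Omega(k^2/\log^2n)$. Choose $\ell=\Theta(k^2/\log^2k)$. Then $n=\Theta(k^3/\log k)$, so $k=\Theta((n\log n)^{1/3})$, and $T=\Omega(n^{2/3}/\log^{4/3}n)$. ∎

## 6 Discussion

Removing the enumeration from Identical Subgraphs Detection leaves a problem that randomized algorithms solve in near-linear time, while deterministic algorithms still need near-quadratic time. As a function of $n$ alone, only logarithmic factors remain open.

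The dependence on the diameter is not settled. On networks of logarithmic diameter, finding an isomorphism takes $\tilde\Theta(n)$ rounds, but for deciding whether one exists our bounds are $\tilde\Omega(n^{2/3})$ and $\tilde O(n)$. Is there a truly sublinear algorithm for the decision problem on such networks?

Our algorithm also relies on sending different messages along edge-disjoint trees. It would be interesting to know whether near-linear time is possible when each node must send the same message to all its neighbors.
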